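# Convergence Beyond the Monte Carlo Rate for the Bi-Criteria Model of Stochastic Mixed Vector Variational Inequalities with Lipschitz Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Luo, Du and Zhang proved, without a rate, that global optimal solutions of approximations to their bi-criteria model accumulate only at optimal solutions. We give a quantitative version for $n$ variables and $m$ criteria. The mappings need only be locally bounded and Lipschitz with square-integrable constants, the mixed terms are convex with similar Lipschitz bounds, and the sample space may be noncompact. We show that $N$ suitably selected and weighted scenarios give an error $O(N^{-\gamma})$ on bounded sets, where
$$\gamma=\frac12+\min\Big\{\frac{3}{2(n+m)},\ \frac{2}{2n+m-1}\Big\},$$
with an extra logarithmic factor when $2n=m+3$. Apart from the smoothing error, this bounds both the uniform error of the objective and the optimality gap of bounded sequences of global solutions. For the uniform error, the exponent is optimal in the worst case whenever $m\le n+1$ or $m\ge 2n-3$. For the optimality gap, it is optimal when $m=1$ and $n\ge3$.

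**Keywords:** stochastic mixed vector variational inequality; bi-criteria model; scenario selection; convergence rate; partial coloring

**MSC:** 90C33; 90C15

## 1. Introduction

Let $D\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $\xi$ be a random vector with law $P$ and support $\Xi$. For $j=1,\dots,m$, let $F_j(\cdot,\xi):\mathbb R^n\to\mathbb R^n$ be continuous and $g_j(\cdot,\xi):\mathbb R^n\to\mathbb R$ be convex, both measurable in $\xi$. The stochastic mixed vector variational inequality problem (SMVVIP) asks for $x\in D$ such that, almost surely,
$$\big((y-x)^TF_j(x,\xi)+g_j(y,\xi)-g_j(x,\xi)\big)_{j=1}^m\notin-\operatorname{int}\mathbb R^m_+\qquad\forall y\in D.$$

Such a point need not exist. Luo, Du and Zhang [1] therefore minimize a combination of the mean and the conditional value at risk (CVaR) [2] of a regularized gap function [3]. For smooth data and compact $\Xi$, their Theorem 3 shows that accumulation points of global solutions of the smoothed sample average approximation (SAA) are almost surely optimal. Their Theorem 4 treats truncations of a noncompact $\Xi$ under second-moment conditions. Neither theorem gives a rate.

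Related consistency results for vector problems appear in [4,5], and finite-sample bounds for risk-averse SAA in [6,7]. With independent sampling, the central limit theorem generally prevents the error of the objective from being smaller than order $N^{-1/2}$. Scenario reduction [8] instead chooses which scenarios enter the approximating problem. Henrion and Römisch [9] formulate this choice as a best approximation problem for the objective, and we adopt their viewpoint.

The closest quantitative results we know come from convex geometry. Matoušek [11] and Siegel [12] approximate averages of positive parts of affine functions of $d$ variables by $N$ terms with error $O(N^{-1/2-3/(2d)})$. This matches a lower bound of Bourgain, Lindenstrauss and Milman [10]. Those results would apply if the gap function were affine. Under the hypotheses of [1], however, it is nonconvex in $x$, and no bound on its second derivatives is available. Using Lipschitz continuity alone gives only the exponent $1/2+1/(n+m)$.

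Our contributions are the following.

- Under one assumption that covers both theorems of [1], we prove convergence at the rate $N^{-\gamma}$ for selected, weighted scenarios, up to a logarithm when $2n=m+3$ (Theorem 1). The exponent does not depend on the dimension of $\xi$.
- If the Lipschitz constants are bounded and $n+m\ge4$, equal weights suffice. The approximating problem is then exactly that of [1], posed on a subsample (Theorem 2).
- We prove that $\gamma$ is the optimal worst-case exponent for the uniform error when $m\le n+1$ or $m\ge2n-3$ (Theorem 3). We also give a lower bound for the solutions themselves (Theorem 4).

Thus the exponent of the affine case survives arbitrary Lipschitz dependence on $x$ when $2n<m+3$. When $2n>m+3$ and $m\le n+1$, a different exponent takes over.

Repeated partial coloring and the treatment of unequal weights follow [11,12]. We also use Minty's parametrization [14], in the spirit of Dudley's approximation of convex bodies [15]. The main new step is Lemma 5, which bounds the covering numbers of increments in $x$ by working along level sets of a smoothed distribution function.

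Throughout, $\|\cdot\|$ is the Euclidean norm, $[s]_+=\max\{s,0\}$, and $\Lambda$ is the unit simplex of $\mathbb R^m$. We put
$$d=n+m,\qquad \nu=n+\frac{m-1}{2},\qquad \kappa=\min\Big\{\frac3{2d},\frac1\nu\Big\},\qquad\gamma=\frac12+\kappa .$$
Let $\ell(N)=(\ln(eN))^{3/2}$ if $2n=m+3$, and $\ell(N)=1$ otherwise.

## 2. Preliminaries

**Definition 1.** A set $V\subseteq\mathbb R^k$ is *$(B,\eta)$-controlled* if there are countably many vectors $v_l$ and thresholds $c_l\ge0$, with $\sum_l e^{-c_l^2/16}\le B$, such that for every $\sigma\in\mathbb R^k$,
$$|\sigma^Tv_l|\le c_l\|v_l\|\ \ \forall l\quad\Longrightarrow\quad \sup_{v\in V}|\sigma^Tv|\le\eta .$$
We call $B$ the *cost* and $\eta$ the *error*.

A subspace of dimension $j$ is $(j,0)$-controlled. Under unions, costs add and the error is the largest of the errors. Under Minkowski sums, both costs and errors add.

**Lemma 1** (Lovett and Meka [13], Theorem 4). *Let $v_l\in\mathbb R^k$ and $c_l\ge0$ satisfy $\sum_l e^{-c_l^2/16}\le k/16$, and let $\sigma^0\in[-1,1]^k$. Then some $\sigma\in[-1,1]^k$ has at least $k/2$ coordinates in $\{-1,1\}$ and satisfies $|(\sigma-\sigma^0)^Tv_l|\le c_l\|v_l\|$ for all $l$.*

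In [13] the family is finite and the coordinates are arbitrarily close to $\pm1$. The form above follows by compactness of the cube. The next lemma is a standard chaining argument.

**Lemma 2.** *Suppose that, for every integer $j\ge0$, the set $V$ is a union of at most $A2^{aj}$ sets of diameter at most $\eta2^{-j}$.*

*(i) $V$ is $(2A,C_a\eta)$-controlled.*

*(ii) If also $\|v\|\le\eta$ on $V$, then $V$ is $\big(B,\ C_a\eta\sqrt{1+\ln(A/B)}\big)$-controlled for $0<B\le A$.*

**Proof.** Choose a representative of each set. Link each representative of level $j\ge1$ to one of level $j-1$ within distance $\eta2^{1-j}$. As constraint vectors take the representatives of level $0$ and the differences along the links. At level $j$ use the threshold $c_j=4\sqrt{s+(a+1)j\ln2}$. The cost is at most $2Ae^{-s}$.

Summing along the links and passing to the limit bounds $|\sigma^Tv|$ by the contribution of level $0$ plus $\sum_{j\ge1}c_j\eta2^{1-j}$. For (i) take $s=0$, so that level $0$ contributes nothing. For (ii) take $s=\ln(2A/B)$, so that level $0$ contributes at most $c_0\eta$. $\square$

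We shall also use the elementary inequality behind Minty's parametrization:
$$\|(z+p)-(z'+p')\|^2\ge\|z-z'\|^2+2(p-p')^T(z-z').\tag{1}$$

## 3. The Bi-Criteria Model and Its Approximation

Fix $\alpha>0$ and put $a_j(x,y,\xi)=(x-y)^TF_j(x,\xi)+g_j(x,\xi)-g_j(y,\xi)$. For $(x,\lambda)\in D\times\Lambda$, the regularized gap function is
$$h(x,\lambda,\xi)=\max_{y\in D}\Big\{\sum_{j=1}^m\lambda_ja_j(x,y,\xi)-\frac\alpha2\|x-y\|^2\Big\}\ge0.\tag{2}$$
Its unique maximizer is denoted by $H(x,\lambda,\xi)$. The function $h$ is measurable in $\xi$, since the maximum equals a supremum over a countable dense set.

Write $t=(x,\lambda,u)\in S:=D\times\Lambda\times\mathbb R$. For $r\in[0,1]$ and $\beta\in(0,1)$, the model of [1] is
$$\min_{t\in S}\ \theta(t):=(1-r)\mathbb E[h]+ru+\frac r{1-\beta}\mathbb E[h-u]_+.\tag{3}$$

An *$N$-scenario rule* is a probability measure $Q$ supported on at most $N$ points of $\Xi$. Let $\phi(s,\epsilon)=\epsilon\ln(1+e^{s/\epsilon})$ and $\phi(s,0)=[s]_+$. The approximating problem is
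$$\min_{t\in S}\ \theta_Q(t,\epsilon):=(1-r)\mathbb E_Q[h]+ru+\frac r{1-\beta}\mathbb E_Q[\phi(h-u,\epsilon)].\tag{4}$$
With equal weights, this is problem (28) of [1].

For integers $R\ge1$ with $D_R:=\{x\in D:\|x\|\le R\}$ nonempty, put $S_R=D_R\times\Lambda\times[-R,R]$ and
$$e_R(Q)=\sup_{t\in S_R}\big|\mathbb E_Q[h-u]_+-\mathbb E[h-u]_+\big|.$$
Taking $u=0$ shows that $e_R(Q)$ also bounds the error in the mean. Since $0\le\phi(s,\epsilon)-[s]_+\le\epsilon\ln2$,
$$-\frac{e_R(Q)}{1-\beta}\le\theta_Q(t,\epsilon)-\theta(t)\le\frac{e_R(Q)+\epsilon\ln2}{1-\beta}\qquad(t\in S_R).\tag{5}$$
Conversely, let $\zeta=\sup_{S_R}|\theta_Q(\cdot,0)-\theta|$. Taking $u=0$ bounds the error in the mean by $\zeta$, and hence $re_R(Q)\le2(1-\beta)\zeta$. For $r>0$, therefore, $e_R(Q)$ is equivalent to the uniform error of the unsmoothed objective.

We make one assumption.

**(H)** For each $R$ there is a measurable $K_R(\xi)\ge1$ with $\mathbb E[K_R^2]<\infty$ such that, for all $j$:

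- $F_j(\cdot,\xi)$ is bounded by $K_R(\xi)$ and is $K_R(\xi)$-Lipschitz on $D_R$;
- $g_j(\cdot,\xi)$ is $K_R(\xi)$-Lipschitz on $D_R\cup H(D_R\times\Lambda,\xi)$.

**Remark 1.** Conditions (A1)–(A2) in Theorem 4 of [1] require square-integrable Lipschitz constants on all of $D$ and square integrability of $F_j$ at one point. They imply (H).

In Theorem 3 of [1], $\Xi$ is compact and the data are continuously differentiable. Convexity of $g_j$ and $h\ge0$ give
$$\tfrac\alpha2\|x-H\|\le\max_j\big(\|F_j(x,\xi)\|+\|\nabla_x g_j(x,\xi)\|\big).$$
Thus $H$ is bounded on $D_R\times\Lambda\times\Xi$, and (H) holds with constant $K_R$.

Until the end of Section 4.1, constants $C$ depend only on $n,m,\alpha,R$.

**Lemma 3.** *Assume (H), fix $\xi$, and write $K=K_R(\xi)$. The following hold on $D_R\times\Lambda$.*

*(i) The function $h$ is bounded by $CK^2$ and is $CK^2$-Lipschitz. It is convex in $\lambda$, with a subgradient of norm at most $CK^2$ at every point.*

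*(ii) The function $\min\{h,R\}$ is $CK$-Lipschitz in $x$.*

*(iii) The function $\lambda\mapsto h(x',\lambda)-h(x,\lambda)$ is $CK^2\|x-x'\|$-Lipschitz.*

**Proof.** Let $s=\|x-H(x,\lambda)\|$. The objective in (2) is $\alpha$-strongly concave and vanishes at $y=x$, so
$$\tfrac\alpha2s^2\le h(x,\lambda)\le2Ks.$$
Hence $s\le CK$ and $h\le CK^2$. As a maximum of affine functions of $\lambda$, $h$ is convex in $\lambda$. It has the subgradient $(a_j(x,H))_j$, whose entries are at most $2Ks$ in absolute value.

Use $y=H(x,\lambda)$ as a test point for $h(x',\lambda)$. This gives
$$h(x,\lambda)-h(x',\lambda)\le\big(Ks+2K+\alpha(s+R)\big)\|x-x'\|\le CK\sqrt{1+h(x,\lambda)}\,\|x-x'\|.$$
This completes (i). It also shows that $\sqrt{1+h}$ is $CK$-Lipschitz in $x$. Since $\min\{h,R\}$ is a $2\sqrt{1+R}$-Lipschitz function of $\sqrt{1+h}$, (ii) follows.

For fixed $\lambda$, the point $H$ is the image of $x-\alpha^{-1}\sum_j\lambda_jF_j(x)$ under a proximal map, which is nonexpansive. With $H'=H(x',\lambda)$, we get $\|H-H'\|\le(1+K/\alpha)\|x-x'\|$. Therefore
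$$|a_j(x,H)-a_j(x',H')|\le Ks\|x-x'\|+2K\big(\|x-x'\|+\|H-H'\|\big)\le CK^2\|x-x'\|.$$
Integrating the two subgradients along a segment of $\Lambda$ proves (iii). $\square$

The constant in (ii) is of order $K$ rather than $K^2$. This is why second moments will suffice.

## 4. Convergence Analysis

We first estimate the error of one partial coloring. We then iterate the estimate to obtain the convergence theorem, and finally prove the lower bounds.

### 4.1. Covering Estimates

Assume (H). Fix $R$ and scenarios $\xi_1,\dots,\xi_k$, and write $K_i=K_R(\xi_i)$ and $h_i=h(\cdot,\cdot,\xi_i)$. Let $q_i>0$ satisfy
$$\sum_iq_iK_i^2\le1,\qquad \max_iq_iK_i^2\le\omega.\tag{6}$$
In particular, $\sum_iq_i\le1$ and $\sum_i(q_iK_i^2)^2\le\omega$.

Identify $\Lambda$ isometrically with a subset of $\mathbb R^{m-1}$ containing the origin. For $z=(\lambda,u)\in Z:=\Lambda\times[-R,R]\subset\mathbb R^m$, define
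$$v(x,z)=\big(q_i[h_i(x,\lambda)-u]_+\big)_{i=1}^k .$$

**Lemma 4.** *For $x\in D_R$ and $0<\delta\le1$, the set $v(x,Z)$ is $(C\delta^{-m},\,C\sqrt\omega\,\delta^{3/2})$-controlled.*

**Proof.** Each $v_i(x,\cdot)$ is convex and has subgradients $p_i(z)$ of norm at most $Cq_iK_i^2$. Let $p=\sum_ip_i$. Split the bounded range of $z\mapsto z+p(z)$ into $C\delta^{-m}$ sets of diameter at most $\delta$, and call their preimages cells. By (1) and monotonicity of $p$, two points of a cell satisfy
$$\|z-z'\|\le\delta,\qquad (p(z)-p(z'))^T(z-z')\le\delta^2.$$

Fix $z_0$ in a cell and define there
$$w_i(z)=v_i(x,z)-v_i(x,z_0)-p_i(z_0)^T(z-z_0)\ge0.$$
On this cell, the vectors $v(x,z)-w(z)$ lie in a subspace of dimension at most $m+1$. These subspaces have total cost $C\delta^{-m}$ and error zero.

Convexity gives $\sum_iw_i(z)\le(p(z)-p(z_0))^T(z-z_0)\le\delta^2$. Each $w_i$ is $C\omega$-Lipschitz. Hence, within a cell,
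$$\|w(z)-w(z')\|^2\le\|w(z)-w(z')\|_1\|w(z)-w(z')\|_\infty\le C\omega\delta^2\|z-z'\|.$$
Subdivide each cell into $C4^{mj}$ pieces of diameter at most $\delta4^{-j}$. Their images under $w$ have diameter at most $C\sqrt\omega\,\delta^{3/2}2^{-j}$, so Lemma 2(i) applies. $\square$

**Lemma 5.** *Let $x,x'\in D_R$ with $\|x-x'\|\le\delta\le1$, and put $G(z)=v(x',z)-v(x,z)$. Then $\|G(z)\|\le C\sqrt\omega\,\delta$. For $0<\rho\le1$, the set $G(Z)$ is a union of at most*
$$C\rho^{-1}(\delta\rho)^{-(m-1)/2}$$
*sets of diameter at most $C\sqrt\omega\,\delta\sqrt\rho$.*

**Proof.** The norm bound follows from Lemma 3(i) and (6). We prove the covering bound in three steps.

(i) *Reduction to smoothed indicators.* Write $h_i^0=h_i(x,\cdot)$, $h_i^1=h_i(x',\cdot)$ and $b_i=h_i^1-h_i^0$. By Lemma 3(ii), we can take $W_i=CK_i\delta\ge\delta$ such that
$$|\min\{h_i^1,R\}-\min\{h_i^0,R\}|\le W_i.$$
For $l=0,1$, put
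$$s_i^l(z)=\min\big\{[u-h_i^l(\lambda)]_+/W_i,\ 1\big\}.$$
We claim that
$$G_i/q_i=[b_i-W_is_i^0]_+-[-b_i-W_is_i^1]_+.\tag{7}$$
By symmetry, assume $b_i\ge0$. The last term then vanishes, and $G_i/q_i=[b_i-[u-h_i^0]_+]_+$. This proves (7) if $u-h_i^0\le W_i$. Otherwise $\min\{h_i^1,R\}\le h_i^0+W_i<u\le R$. Thus $b_i\le W_i$, and both sides of (7) vanish.

Define a pseudometric on $Z$ by
$$\Delta(z,z')^2=\sum_{i,l}q_i\big(s_i^l(z)-s_i^l(z')\big)^2.$$
By (7), Lemma 3(iii) and the bound $q_i^2W_i^2\le C\omega\delta^2q_i$,
$$\|G(z)-G(z')\|\le C\sqrt\omega\,\delta\big(\|\lambda-\lambda'\|+\Delta(z,z')\big).\tag{8}$$

(ii) *Reduction to level sets.* The function $\pi(z)=\sum_{i,l}q_is_i^l(z)\in[0,2]$ is continuous in $u$ and vanishes at $u=-R$. Given $z$, decrease $u$ to reach a point $\bar z$ with $\pi(\bar z)=\rho\lfloor\pi(z)/\rho\rfloor$. Each $s_i^l$ is nondecreasing in $u$ and takes values in $[0,1]$, so
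$$\Delta(z,\bar z)^2\le\pi(z)-\pi(\bar z)\le\rho.$$
The points $\bar z$ lie on at most $3/\rho$ level sets of $\pi$.

(iii) *Covering one level set.* Let $\nabla h_i^l$ denote the subgradients of Lemma 3(i), and define
$$p(z)=\sum_{i,l}q_i\big(1-s_i^l(z)\big)\nabla h_i^l(\lambda)\in\mathbb R^{m-1}.$$
By (6), $\|p(z)\|\le C$. Suppose that $\pi(z)=\pi(z')$. Then
$$
\begin{aligned}
(p(z)-p(z'))^T(\lambda-\lambda')
&\ge\sum_{i,l}q_i\big(s_i^l(z')-s_i^l(z)\big)\big(h_i^l(\lambda)-h_i^l(\lambda')\big)\\
&=\sum_{i,l}q_i\big(s_i^l(z')-s_i^l(z)\big)\big((u'-h_i^l(\lambda'))-(u-h_i^l(\lambda))\big)\\
&\ge\delta\,\Delta(z,z')^2.
\end{aligned}
$$
The first line uses convexity and $1-s_i^l\ge0$. The second uses $\pi(z)=\pi(z')$. The third holds because $s_i^l$ is a nondecreasing $\delta^{-1}$-Lipschitz function of $u-h_i^l$.

Split the range of $z\mapsto\lambda+p(z)$ into $C(\delta\rho)^{-(m-1)/2}$ sets of diameter at most $\sqrt{\delta\rho}$. By (1), two points of the level set with images in the same set satisfy $\|\lambda-\lambda'\|\le\sqrt\rho$ and $\Delta(z,z')\le\sqrt\rho$.

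Finally, group the points $z\in Z$ according to the level set and the piece containing $\bar z$. Within a group, $\|\lambda-\lambda'\|\le\sqrt\rho$ and $\Delta(z,z')\le3\sqrt\rho$. The conclusion follows from (8). $\square$

**Lemma 6.** *There is $B_0=B_0(n,m,\alpha,R)\ge1$ such that, for every $B\ge B_0$, the set $v(D_R\times Z)$ is $\big(B,\ C\sqrt\omega\,B^{-\kappa}\ell(B)\big)$-controlled.*

**Proof.** It suffices to obtain this error at cost $CB$ for every $B\ge1$, and then rescale $B$.

Let $\delta_j=2^{-j}B^{-1/d}$ for $j\ge0$. Choose $\delta_j$-nets $X_j\subseteq D_R$ with at most $C\delta_j^{-n}$ points. By Lemma 4, $v(X_0\times Z)$ has cost $CB$ and error $C\sqrt\omega\,B^{-3/(2d)}$.

Give each $x'\in X_{j+1}$ a parent $x\in X_j$ within distance $\delta_j$. Let $V_j$ consist of all the corresponding increments $v(x',z)-v(x,z)$ with $z\in Z$. By telescoping and continuity, it remains to add the costs and errors of the sets $V_j$.

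By Lemma 5, for $0<\rho\le1$ the set $V_j$ is a union of $C\delta_j^{-\nu}\rho^{-(m+1)/2}$ sets of diameter at most $C\sqrt\omega\,\delta_j\sqrt\rho$. Consequently, for any $B_j>0$ and $0<a\le1/(m+1)$, it has cost $CB_j$ and error
$$C_a\sqrt\omega\,\delta_j(B_j\delta_j^\nu)^{-a}.\tag{9}$$
Indeed, if $B_j\delta_j^\nu\ge1$, apply Lemma 2(i), starting from $\rho=(B_j\delta_j^\nu)^{-2/(m+1)}$ and dividing $\rho$ by $4$ at each level. Otherwise apply Lemma 2(ii), starting from $\rho=1$, and bound the logarithm by a power.

*Case $2n<m+3$, that is, $\nu<m+1$.* Take $a=1/(m+1)$ and $B_j=B/(j+1)^2$. Since $1-a\nu>0$ and $d-\nu=(m+1)/2$, the errors (9) sum to at most
$$C\sqrt\omega\,\delta_0^{1-a\nu}B^{-a}=C\sqrt\omega\,\delta_0^{3/2}=C\sqrt\omega\,B^{-3/(2d)}.$$

In the remaining cases, choose $j_*\ge0$ with $\delta_{j_*}\le B^{-1/\nu}<2\delta_{j_*}$. Then (9) is at most
$$C\sqrt\omega\,B^{-1/\nu}\,2^{(j_*-j)(1-a\nu)}(B/B_j)^a.$$
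For $j>j_*$ take $a=1/(2\nu)$ and $B_j=B/(1+j-j_*)^2$. These errors sum to at most $C\sqrt\omega\,B^{-1/\nu}$. For $j\le j_*$ take $a=1/(m+1)$ and choose $B_j$ as follows.

*Case $2n>m+3$.* Take $B_j=B/(1+j_*-j)^2$. Since $a\nu>1$, the sum is again at most $C\sqrt\omega\,B^{-1/\nu}$.

*Case $2n=m+3$.* Take $B_j=B/(j_*+1)$. Since $a\nu=1$, the sum is at most $C\sqrt\omega\,B^{-1/\nu}(j_*+1)^{1+a}$. Here $j_*\le C\ln(eB)$ and $a\le1/2$.

In every case $\sum_jB_j\le CB$. $\square$

### 4.2. Convergence Rate of Global Optimal Solutions

**Theorem 1.** *Assume (H). For every $N\ge1$ there is an $N$-scenario rule $Q_N$, independent of $r,\beta,\epsilon$ and $R$, with the following properties.*

*(i) For every $R$,*
$$e_R(Q_N)\le C_RN^{-\gamma}\ell(N),$$
*where $C_R$ depends only on $n,m,\alpha,R$ and $\mathbb E[K_R^2]$.*

*(ii) If $\hat t\in S_R$ is a global optimal solution of (4) with $Q=Q_N$, then*
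$$\theta(\hat t)-\min_{S_R}\theta\le\frac{2C_RN^{-\gamma}\ell(N)+\epsilon\ln2}{1-\beta}.$$

*(iii) Let $\epsilon_N\to0$, and let $t_N$ be a global optimal solution of (4) with $Q=Q_N$ and $\epsilon=\epsilon_N$. Every accumulation point of $(t_N)$ is a global optimal solution of (3). Along every convergent subsequence,*
$$\theta(t_N)-\min_S\theta=O\big(N^{-\gamma}\ell(N)+\epsilon_N\big).$$

*With probability one, the scenarios can be selected from a given infinite sequence of independent samples of $\xi$.*

**Proof.** (i) Put $c_R=2^R\mathbb E[K_R^2]$ and $L=\sum_RK_R^2/c_R$. Then $\mathbb E[L]\le1$ and $K_R^2\le c_RL$.

All our rules will satisfy $\mathbb E_Q[L]\le2$. By Lemma 3(i), this gives $e_R(Q)\le Cc_R$, which proves (i) whenever $N$ is bounded in terms of $n,m,\alpha,R$. For $N<128$ we may therefore use one sample point with $L\le2$.

Let $N\ge128$. Call $R$ *active* if $B_R:=2^{-R}N/64\ge B_0(n,m,\alpha,R)$. By the preceding remark, only the finitely many active $R$ need attention.

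Apply the strong law of large numbers to $L$ and to $[h-u]_+$ on a countable dense subset of each $S_R$. Together with Lemma 3(i), it shows that the empirical measures $P_M$ satisfy $e_R(P_M)\to0$ for all $R$, almost surely. We start from an empirical measure with $\mathbb E_{P_M}[L]\le2$ and $e_R(P_M)\le N^{-2}$ for all active $R$.

Suppose that the current rule has $M>N$ atoms with weights $q_i$. Let $I$ index the $\lceil M/2\rceil$ smallest values of $q_iL(\xi_i)$. Each of these values is at most $4/M$. Hence the weights $q_i/(2c_R)$, $i\in I$, satisfy (6) with $\omega=2/M$.

For each active $R$, take the constraints given by Lemma 6 with cost $B_R$. Add the two constraints
$$\sum_{i\in I}\sigma_iq_i=0,\qquad\sum_{i\in I}\sigma_iq_iL(\xi_i)=0.$$
The total cost is at most $N/64+2\le|I|/16$, so Lemma 1 applies with $\sigma^0=0$. After replacing $\sigma$ by $-\sigma$ if necessary, at least $M/8$ coordinates equal $-1$.

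Replace $q_i$ by $(1+\sigma_i)q_i$ for $i\in I$. The result is a probability measure with at most $7M/8$ atoms and the same mean of $L$. For active $R$, the mean of $[h-u]_+$ changes on $S_R$ by at most
$$C_RM^{-1/2}N^{-\kappa}\ell(N).$$
Repeat until at most $N$ atoms remain. The successive values of $M$ exceed $N$ and decrease by a factor of at most $7/8$, so $\sum M^{-1/2}\le16N^{-1/2}$. This proves (i).

(ii) For $t\in S_R$ we have $\theta_{Q_N}(\hat t,\epsilon)\le\theta_{Q_N}(t,\epsilon)$. Apply (5) to both sides.

(iii) A subsequence converging to $\bar t$ lies in $S_R$ for all large $R$. By Lemma 3(i), $\theta$ is continuous on $S_R$. Thus (ii) gives $\theta(\bar t)=\min_{S_R}\theta$ for all large $R$, and $\bar t$ solves (3). The rate now follows from (ii). $\square$

In the setting of Theorem 3 of [1], the weights are usually unnecessary.

**Theorem 2.** *Suppose that (H) holds with constant $K_R$ and that $n+m\ge4$. Then $Q_N$ in Theorem 1 can be taken to give weight $1/N$ to each of $N$ terms of the sample sequence.*

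**Proof.** Here $\kappa\le3/8$. Consider an even number $M$ of sample points, and start from $\sigma=0\in\mathbb R^M$.

While $k\ge64$ coordinates lie in $(-1,1)$, apply Lemma 1 to these coordinates, starting from their current values, and require their sum to stay fixed. For each $R$ with $2^{-R}k/32\ge B_0$, also impose the constraints of Lemma 6 with $q_i=1/(kK_R^2)$, $\omega=1/k$ and cost $2^{-R}k/32$. The total cost is at most $k/16$.

In such a round, $\sum_i\sigma_i[h_i-u]_+$ changes on $S_R$ by at most $C_Rk^{1/2-\kappa}\ell(k)$. For the other values of $R$, the same bound is trivial, because $k$ is then bounded in terms of $R$. Each round at least halves $k$, so the changes sum to at most $C_RM^{1/2-\kappa}\ell(M)$.

At the end, $k<64$ coordinates remain. Their sum is an integer of the same parity as $k$, since $M$ is even and $\sum_i\sigma_i=0$. Round them to signs with the same sum, at an additional error of at most $C_R$.

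Keeping the $M/2$ points with $\sigma_i=1$ changes the empirical mean by at most $C_RM^{-\gamma}\ell(M)$. Start with $M=2^JN$ so large that $e_R(P_M)\le N^{-2}$ for all $R\le N$, and halve $J$ times. Summing the errors proves Theorem 1(i), the case $R>N$ being trivial. Parts (ii) and (iii) follow as before. $\square$

**Remark 2.** Here $N$ counts the scenarios in problem (4), not the observations from which they are selected. The selection uses the problem data, and we make no claim about its computational cost. For the unselected sample, the convergence $e_R(P_M)\to0$ and (5) recover the conclusion of Theorem 3 of [1] under (H), without a rate.

### 4.3. Lower Bounds

Part (i) below adapts the harmonic-analysis method of [10]. Part (ii) and Theorem 4 use the Hadamard matrix argument familiar from discrepancy theory [16]. Fix a smooth function $\chi:\mathbb R^n\to[0,1]$, supported in the open unit ball and equal to $1$ on the closed ball of radius $1/2$. Coordinate vectors are denoted by $\mathbf e_j$.

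**Theorem 3.** *There are $K,R,c>0$, depending only on $n,m,\alpha$, for which the following hold. All instances have compact $D$ and $\Xi$, have smooth data, and satisfy (H) with the constant $K$.*

*(i) There is an instance such that $e_R(Q)\ge cN^{-1/2-3/(2d)}$ for every $N$ and every $N$-scenario rule $Q$.*

*(ii) If $m\le n+1$, then for every $N$ there is an instance such that $e_R(Q)\ge cN^{-1/2-1/\nu}$ for every $N$-scenario rule $Q$.*

*Consequently, the exponent in Theorem 1(i) is optimal if $m\le n+1$ or $m\ge2n-3$.*

**Proof.** (i) Let $\xi$ be uniform on $[0,1]^d$, and let $D=[0,4d+2]\times[-1,1]^{n-1}$. For $i=1,\dots,d$, form $w^i(x,\lambda)\in\mathbb R^d$ by inserting a $1$ at position $i$ in
$$(x_1-4i-1,\ x_2,\dots,x_n,\ 2m\lambda_1-1,\dots,2m\lambda_{m-1}-1).$$
Choose smooth functions $\psi_i$, equal to $1$ on $[4i,4i+2]$ and supported in $(4i-1,4i+3)$. The map $w=\sum_i\psi_i(x_1)w^i$ is affine in $\lambda$. Its values for $x_1\ge4$ include every face $\Gamma_i=\{w\in[-1,1]^d:w_i=1\}$.

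Set $g_j=0$ and $F_j=(A+w(x,\mathbf e_j)^T\xi)\mathbf e_1$, with $A$ so large that $A+w^T\xi\ge\alpha(4d+2)$ on $D\times\Lambda\times\Xi$. The maximizer in (2) is then $(0,x_2,\dots,x_n)$, and
$$h=x_1(A+w^T\xi)-\tfrac\alpha2x_1^2.$$
Let $\mu=Q-P$ and $E_w(v)=\int[w^T\xi-v]_+\,d\mu$. Taking $u=x_1(A+v)-\alpha x_1^2/2$ shows that, for a fixed large $R$,
$$|E_w(v)|\le e_R(Q)\qquad(w\in\Gamma_i,\ |v|\le d).$$

Since $\mu$ has total mass zero, Taylor's formula on $[-d,d]$ gives the Fourier transform
$$\hat\mu(sw)=-\mathrm is\,e^{\mathrm isd}E_w(-d)-s^2\int_{-d}^de^{-\mathrm isv}E_w(v)\,dv.$$
By Plancherel's theorem, $\int_{\mathbb R}|\hat\mu(sw)|^2(1+s^2)^{-2}ds\le Ce_R(Q)^2$. The maps $(s,w)\mapsto sw$ on $\mathbb R\times\Gamma_i$ cover $\mathbb R^d$ and have Jacobian $|s|^{d-1}$. With $p=(d+3)/2$, integration over the faces gives the Sobolev bound
$$\|\mu\|_{H^{-p}}^2=\int_{\mathbb R^d}|\hat\mu(\zeta)|^2(1+\|\zeta\|^2)^{-p}\,d\zeta\le Ce_R(Q)^2.$$

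Divide $[0,1]^d$ into $k^d$ equal cubes, where $k=\lceil(2N)^{1/d}\rceil$. At least half of them have no atom of $Q$ in their interior. Fix a function in $C_c^\infty((0,1)^d)$ with integral $1$. Place a copy of it, with rescaled argument, in each such cube, and let $\varphi$ be the sum.

Then $\int\varphi\,dQ=0$ and $\int\varphi\,dP\ge1/2$. The supports are disjoint, so $\|\varphi\|_{L^2}\le C$ and $\|\varphi\|_{H^{2p}}\le Ck^{2p}$. The Cauchy–Schwarz inequality gives $\|\varphi\|_{H^p}\le Ck^p$. By duality, $1/2\le Ck^pe_R(Q)$, which proves (i).

(ii) Let $k$ be the least power of $2$ with $M:=k^{2n+m-1}\ge2N$. Put $\tau=1/(3mk)$ and $\delta=c_0\tau^2$, where $0<c_0\le1/2$ is fixed with $c_0\sup\|\nabla^2\chi\|\le1$.

Take $D=[-3,3]^n$. Choose a grid of $k^{2n}$ points $x^i\in[-3,-2]^n$ with spacing $k^{-2}$. Choose also a grid of $k^{m-1}$ points $y^l\in[0,1/m]^{m-1}\times\{0\}\subset\mathbb R^n$ with spacing $3\tau$. This is possible because $m-1\le n$.

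Take Sylvester–Hadamard matrices of orders $k^{2n}$ and $k^{m-1}$, and replace each $-1$ by $0$ to obtain $A$ and $A'$. Let $\xi=(p,q)$ be uniform over the $M$ pairs of row indices. With $w_j=\mathbf e_j$ for $j<m$ and $w_m=0$, define
$$F_j(x,\xi)=\alpha x-(1+\alpha)\Big(w_j+\delta\sum_iA_{pi}\,\chi\Big(\frac{x-x^i}\delta\Big)\mathbf e_1\Big),$$
$$g_j(y,\xi)=\frac12\|y\|^2-\delta\sum_lA'_{ql}\,\chi\Big(\frac{y-y^l}\tau\Big).$$
The bumps in each sum have disjoint supports. Hence $g_j$ is convex, and (H) holds with a constant independent of $N$.

Take $x=x^i$ and $\lambda$ with $\sum_j\lambda_jw_j=y^l$, and put $w=y^l+\delta A_{pi}\mathbf e_1$. The objective in (2) becomes
$$\frac{1+\alpha}2\big(\|x^i-w\|^2-\|y-w\|^2\big)+\delta\sum_{l'}A'_{ql'}\,\chi\Big(\frac{y-y^{l'}}\tau\Big).$$
The bump with index $l$ equals $1$ at $w$. The other bumps are at distance at least $\tau$ from $w$, and $\delta\le\tau^2/2$. The maximum is therefore attained at $y=w$, so
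$$h=\frac{1+\alpha}2\|x^i-y^l-\delta A_{pi}\mathbf e_1\|^2+\delta A'_{ql}.$$
Changing $A_{pi}$ from $0$ to $1$ raises the first term by at least $2\delta$. With $u=\frac{1+\alpha}2\|x^i-y^l-\delta\mathbf e_1\|^2$, we obtain
$$[h-u]_+=\delta A_{pi}A'_{ql}.$$
All these test points lie in a fixed $S_R$.

The first columns of $A$ and $A'$ consist of ones. Thus the products $(2A_{pi}-A_{p1})(2A'_{ql}-A'_{q1})$ form a Hadamard matrix of order $M$. Every entry of the corresponding transform of $\mu=Q-P$ is at most $9e_R(Q)/\delta$ in absolute value. At least $M/2$ entries of $\mu$ equal $-1/M$, so orthogonality gives
$$\big(9e_R(Q)/\delta\big)^2\ge\|\mu\|^2\ge\frac1{2M}.$$
Since $M\le CN$ and $\delta\ge cN^{-1/\nu}$, (ii) follows.

Finally, $\kappa=3/(2d)$ when $m\ge2n-3$, so (i) matches Theorem 1(i) in that range. When $m\le n+1$, both lower bounds are available. $\square$

**Theorem 4.** *Fix $n,m,\alpha,r,\beta$. There are $K,c>0$ such that, for every $N$, some instance with finite $\Xi$ and smooth data satisfies (H) with the constant $K$ and has the following property. For every $N$-scenario rule $Q$, every global minimizer $\hat t$ of $\theta_Q(\cdot,0)$ satisfies*
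$$\theta(\hat t)-\min_S\theta\ge cN^{-1/2-1/n}.$$
*In particular, the rate in Theorem 1(ii) is optimal for $m=1$ and $n\ge3$.*

**Proof.** Fix an integer $T$ with $\pi:=1/(2T)\le1-\beta$, and let $M$ be the least power of $2$ with $M\ge2N$. Let $P$ be uniform on $T$ blocks of $M$ points. Each nonconstant column of a Sylvester–Hadamard matrix of order $M$ splits each block into two halves. This gives $J=2T(M-1)$ sets $U_1,\dots,U_J$, each of probability $\pi$.

For any $N$-scenario rule $Q$, some block has mass $s\le1/T$. Its weight vector $q$ satisfies $\|q\|^2\ge s^2/N$. The squares of the inner products of $q$ with the nonconstant columns sum to $M\|q\|^2-s^2\ge s^2$. Hence, for some $i$,
$$Q(U_i)\le\frac s2(1-M^{-1/2})\le\pi(1-M^{-1/2}).\tag{10}$$

Choose $x^0,\dots,x^J\in[0,1]^n$ at mutual distances at least $2\delta$, where $cN^{-1/n}\le\delta\le1/4$. Put $a=1-r+r/(1-\beta)$ and $\eta=\delta\pi/(2\sqrt M)$, and define
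$$\bar h(x,\xi)=1-\eta\,\chi\Big(\frac{x-x^0}\delta\Big)+\delta\sum_{i=1}^J\chi\Big(\frac{x-x^i}\delta\Big)\big(\mathbf 1_{U_i}(\xi)-a\pi\big).$$
Since $1\le a\le1/\pi$, this function takes values in $[3/4,5/4]$ and is Lipschitz uniformly in $N$. The data $D=\mathbb R^n$, $g_j=0$ and $F_j=\sqrt{2\alpha\bar h}\,\mathbf e_1$ give $h=\bar h$.

Let $\vartheta_Q(x)=\min_u\theta_Q((x,\lambda,u),0)$, which does not depend on $\lambda$. The CVaR of $\mathbf 1_U$ under $Q$ is $\min\{1,Q(U)/(1-\beta)\}$. Therefore $\vartheta_P=1$ outside the ball of radius $\delta$ about $x^0$. Inside this ball the loss is deterministic, so $\vartheta_Q=\vartheta_P\ge1-\eta$, with equality at $x^0$.

By (10), $\vartheta_Q(x^i)\le1-2\eta$ for some $i\ge1$. Every minimizer of $\theta_Q(\cdot,0)$ thus has its $x$-component outside that ball, and its optimality gap is at least $\eta$. Both objectives have minimizers in a fixed $S_R$. The last assertion follows because $\kappa=1/n$ and $\ell=1$ when $m=1$ and $n\ge3$. $\square$

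## 5. Conclusions

Under assumption (H), which covers the compact and noncompact settings of [1], a single sequence of scenario rules approximates the bi-criteria model on bounded sets at the rate $N^{-\gamma}\ell(N)$, with $\gamma>1/2$. Convergent sequences of global solutions inherit this rate for their optimality gap, up to the smoothing error. For the uniform error, the exponent is optimal when $m\le n+1$ or $m\ge2n-3$. This includes every $m$ when $n\le5$.

We have not determined the optimal uniform exponent for $n+1<m<2n-3$, or whether a logarithm is necessary when $2n=m+3$. For the optimality gap, the best worst-case exponent lies between $\gamma$ and $1/2+1/n$, and we have identified it only where these two coincide.
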